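\documentclass[letterpaper,10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ke}{\mathcal{K}_\infty^{\rm e}}

\title{\LARGE\textbf{A Short Proof of Safe Backstepping\\ with Control Barrier Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backstepping extends a safe design for the top layer of a strict-feedback system to the whole system. Taylor, Ong, Molnar and Ames showed this for lower layers with input matrices of full row rank, a sufficiently differentiable top-level design, and a globally Lipschitz barrier rate. We give a short proof of their results under the same assumptions. It rests on one identity: a backstepping step can be made to conserve $\dot H+\lambda H$, whether $H$ is a barrier function or a Lyapunov function. The multi-step theorem follows without further calculation. For two layers and a top-level controller that is both safe and stabilizing, one of the two resulting controllers meets both requirements at each state. Interpolating between them, at an arbitrarily small cost in decay rate, gives a safe stabilizer that is locally Lipschitz away from the origin, and everywhere if the origin is interior to the safe set. An example shows that neither qualification can be dropped.
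\end{abstract}

\section{Introduction}

Control Barrier Functions (CBFs) reduce the safety of a nonlinear system to an inequality on its input \cite{ames}. When the input reaches the constrained states only through several layers of dynamics, the constraint itself is usually not a CBF, and one must be built from it. This can be done by repeated differentiation \cite{nguyen,xiao} or by the method of Taylor, Ong, Molnar and Ames \cite{taylor}, which adapts Lyapunov backstepping \cite{kkk,khalil}. See \cite{tutorial} for a tutorial.

The results of \cite{taylor} concern one backstepping step (Theorems 3 and 4 there), many steps with mixed relative degree (Theorems 5 and 6), and simultaneous stability and safety (Section V, which its authors call the main result). The multi-step proof writes out three families of controllers, checks the gradient of the barrier by a backward recursion, and relies on a long calculation that it does not display. The extension in \cite{cosner} refers back to those steps. A short argument is known under a \emph{strict} top-level inequality: it suffices to inspect the states at which the input has no effect \cite[Thm.~4]{taylor}, \cite{gacsi,issf}. That argument does not cover the non-strict hypothesis, and it does not by itself supply the smooth controller needed for the next step.

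The joint result is obtained in \cite{taylor} by noting that the Lyapunov and barrier inequalities define parallel half-spaces of inputs, and solving a quadratic program over their intersection. The regularity of this controller is not addressed, and its closed loop can fail to have solutions (Section~\ref{sec:example}). For general compatible pairs of certificates, regular controllers have been built from weighted centroids \cite{ong}, partitions of unity \cite{quartz}, and, for a single input, blends of universal formulas \cite{wang}.

Our aim is to derive all five results from a single one-line computation. Section~\ref{sec:single} shows that a backstepping step conserves $\dot H+\lambda H$. This statement involves no inequality, no class $\mathcal K$ function and no sign condition. It can therefore be iterated as it stands, which replaces the formulas, the backward recursion and the long calculation of the multi-step proof (Section~\ref{sec:multi}). It also gives the Lyapunov and barrier controllers at once, and the joint result follows by choosing between the two, with no optimization problem or universal formula (Section~\ref{sec:joint}).

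The ingredients are not new. The one-step feedback is the classical one, in the form used in \cite{taylor}, and our identity is a rearrangement of the derivative computed there. Iterating a one-step lemma is standard for stabilization \cite{kkk,khalil} and is suggested for barriers in \cite{issf,matias}. The cancellation of the input in Section~\ref{sec:joint} restates the half-space observation of \cite{taylor}, and gluing controllers by cutoff functions goes back at least to Artstein \cite{artstein}. Our contribution is the choice of the quantity to carry through the induction and the two-controller proof of the joint result. We take the top-level controller as given. Its synthesis, for which \cite{taylor} uses \cite{ong}, is a separate matter.

\section{Background}

This section fixes the definitions and the class of systems. Consider $\dot x=f(x)+g(x)u$ with $x\in\R^n$, $u\in\R^m$ and $f,g$ locally Lipschitz. For a $C^1$ function $H$ we write $L_fH=\frac{\partial H}{\partial x}f$ and $\dot H=L_fH+L_gH\,u$. Arguments are usually omitted, and relations between functions hold at every state unless we say otherwise. A solution is a locally absolutely continuous curve that satisfies the equation almost everywhere. Under a locally Lipschitz controller, solutions are $C^1$, exist locally and are unique.

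\subsection{Control Barrier Functions}

A set is \emph{safe} if solutions that start in it remain in it for as long as they exist. Let $\mathcal K_\infty$ and $\Ke$ denote the increasing homeomorphisms of $[0,\infty)$ and of $\R$, respectively, that fix $0$. Call a $C^1$ function \emph{regular} if its gradient is nonzero on its zero set.

\begin{definition}[\cite{ames,taylor}]
A regular function $h$ is a \emph{Barrier Function} (BF) on $\C=\{h\ge0\}$ under a given controller if, for some $\alpha\in\Ke$,
\begin{equation}\label{eq:bf}
\dot h\ge-\alpha(h).
\end{equation}
It is a \emph{Control Barrier Function} on $\C$ if $\sup_u\dot h>-\alpha(h)$ for some $\alpha\in\Ke$.
\end{definition}

Inequality \eqref{eq:bf} makes $\C$ safe \cite{ames,konda}. Indeed, a solution leaving $\C$ would have $h=0$ at some time $t_0$ and $h<0$ on an interval $(t_0,t_1]$, whereas \eqref{eq:bf} makes $h$ increase on that interval.

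\subsection{Lyapunov Backstepping}

Consider the two-layer system
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+g_0(x)\xi,\qquad
\dot\xi=f_1(x,\xi)+g_1(x,\xi)u,
\end{equation}
with $x\in\R^n$, $\xi\in\R^p$, $u\in\R^m$ and locally Lipschitz coefficients. We assume that $g_1$ has full row rank everywhere, which is the pseudo-invertibility used in \cite{taylor}. Its right inverse $g_1^\dagger=g_1^\top(g_1g_1^\top)^{-1}$ is then locally Lipschitz, and smooth if $g_1$ is.

Given a $C^2$ top-level controller $k_0:\R^n\to\R^p$, put
\[
e=\xi-k_0(x),\qquad F=f_0+g_0k_0 .
\]
The pair $(x,e)$ is a global coordinate system. The usual substitution
\begin{equation}\label{eq:subst}
u=g_1^\dagger\Big(v-f_1+\frac{\partial k_0}{\partial x}(f_0+g_0\xi)\Big)
\end{equation}
turns \eqref{eq:sys} into
\begin{equation}\label{eq:normal}
\dot x=F+g_0e,\qquad \dot e=v .
\end{equation}

Lyapunov backstepping seeks a positive definite, proper $C^1$ function $V$ and a feedback such that $\dot V\le-w$, with $w$ continuous and positive definite. If solutions exist for all $t\ge0$, the origin is then globally asymptotically stable \cite{khalil}. Indeed, the sublevel sets of $V$ are compact and invariant, and $V$ cannot have a positive limit along a solution, because $w$ would then stay bounded away from zero.

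\section{Control Barrier Function Backstepping}\label{sec:single}

We begin with the identity on which all later proofs rest.

\begin{lemma}\label{lem}
Let $H_0:\R^n\to\R$ and $k_0$ be $C^2$, let $\mu\neq0$ and $\lambda$ be real numbers, and put $H=H_0-\|e\|^2/(2\mu)$. There is a locally Lipschitz controller for \eqref{eq:sys}, smooth if all the data are smooth, under which
\begin{equation}\label{eq:cons}
\dot H+\lambda H=L_FH_0+\lambda H_0 .
\end{equation}
If $H_0$ is regular, so is $H$.
\end{lemma}

\begin{proof}
Take $v=\mu(L_{g_0}H_0)^\top-\frac\lambda2e$ in \eqref{eq:subst}. By \eqref{eq:normal},
\[
\dot H-L_FH_0=L_{g_0}H_0\,e-\frac{e^\top v}{\mu}
=\frac{\lambda\|e\|^2}{2\mu}=\lambda(H_0-H).
\]
In the coordinates $(x,e)$ the gradient of $H$ is $(\nabla H_0,-e/\mu)$. If it vanishes at a zero of $H$, then $e=0$, so $H_0=0$ and $\nabla H_0=0$ there.
\end{proof}

Now let $h_0$ be a regular $C^2$ function, let $\C_0=\{h_0\ge0\}$, and suppose that for some $\alpha_0\in\Ke$,
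\begin{equation}\label{eq:top}
L_Fh_0\ge-\alpha_0(h_0).
\end{equation}
For any $\mu>0$, put $h=h_0-\|e\|^2/(2\mu)$ and $\C=\{h\ge0\}$. Since $h\le h_0$, we have $\C\subseteq\C_0\times\R^p$.

\begin{theorem}[{\cite[Thms.~3 and 4]{taylor}}]\label{thm:single}
Let $h_0,k_0$ be $C^2$, with $h_0$ regular, and assume \eqref{eq:top}.
\begin{enumerate}
\item[(a)] If $\alpha_0$ is globally Lipschitz, some locally Lipschitz controller makes $h$ a BF for \eqref{eq:sys} on $\C$. In particular, solutions starting in $\C$ keep $x$ in $\C_0$.
\item[(b)] If \eqref{eq:top} is strict, then $h$ is a CBF for \eqref{eq:sys} on $\C$, whether or not $\alpha_0$ is Lipschitz.
\end{enumerate}
In both cases one may take $\alpha=\alpha_0$.
\end{theorem}

\begin{proof}
For (a), let $\lambda$ be a Lipschitz constant of $\alpha_0$. By Lemma~\ref{lem}, $h$ is regular, and \eqref{eq:cons}, \eqref{eq:top} and $h\le h_0$ give
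\begin{equation}\label{eq:finish}
\dot h\ \ge\ -\alpha_0(h_0)+\lambda(h_0-h)\ \ge\ -\alpha_0(h).
\end{equation}
For (b), fix a state. The first inequality in \eqref{eq:finish} is now strict for every $\lambda$. The second holds for every $\lambda$ if $h=h_0$, and for large $\lambda$ otherwise.
\end{proof}

\section{Multi-Step CBF Backstepping}\label{sec:multi}

The two sides of \eqref{eq:cons} have the same form, so the identity passes unchanged through any number of layers. Write $z_i=(\xi_0,\dots,\xi_i)$ and consider
\begin{equation}\label{eq:multi}
\begin{aligned}
\dot\xi_i&=f_i(z_i)+g_{i,\xi}(z_i)\xi_{i+1}+g_{i,u}(z_i)u_i,\quad 0\le i<r,\\
\dot\xi_r&=f_r(z_r)+g_r(z_r)u_r,
\end{aligned}
\end{equation}
with $\xi_i\in\R^{p_i}$, $u_i\in\R^{m_i}$ and smooth coefficients. Assume that $g_r$ and the matrices $[\,g_{i,\xi}\ \ g_{i,u}\,]$, $1\le i<r$, have full row rank everywhere.

Given weights $\mu_1,\dots,\mu_r>0$ and virtual controllers $k_{j,\xi}(z_j)$, define
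\[
h_i=h_0(\xi_0)-\sum_{j=1}^{i}\frac{\|\xi_j-k_{j-1,\xi}(z_{j-1})\|^2}{2\mu_j},
\]
and put $h=h_r$, $\C=\{h\ge0\}$ and $\C_0=\{h_0\ge0\}$.

\begin{theorem}[{\cite[Thms.~5 and 6]{taylor}}]\label{thm:multi}
Let $h_0$, $k_{0,\xi}$ and $k_{0,u}$ be smooth functions of $\xi_0$, with $h_0$ regular. Suppose that $F_0=f_0+g_{0,\xi}k_{0,\xi}+g_{0,u}k_{0,u}$ satisfies
\begin{equation}\label{eq:topmulti}
L_{F_0}h_0\ge-\alpha_0(h_0)
\end{equation}
for a globally Lipschitz $\alpha_0\in\Ke$. Then there are smooth $k_{1,\xi},\dots,k_{r-1,\xi}$ and a smooth controller that make $h$ a BF for \eqref{eq:multi} on $\C$, with $\alpha=\alpha_0$. In particular, solutions starting in $\C$ keep $\xi_0$ in $\C_0$. If \eqref{eq:topmulti} is strict, this $h$ is also a CBF.
\end{theorem}

\begin{proof}
Let $\lambda$ be a Lipschitz constant of $\alpha_0$. For $i=1,\dots,r$ in turn, substitute the controllers $u_j=k_{j,u}(z_j)$, $j<i$, already chosen. Layers $0,\dots,i$ then form a smooth system \eqref{eq:sys} with $x=z_{i-1}$, $\xi=\xi_i$ and input $(\xi_{i+1},u_i)$, or $u_r$ alone if $i=r$. Apply Lemma~\ref{lem} to $h_{i-1}$, $k_{i-1,\xi}$ and $\mu_i$. Call the resulting smooth controller $(k_{i,\xi},k_{i,u})$, or $k_{r,u}$ if $i=r$, and call its closed-loop vector field $F_i$.

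The field $F$ in this application is obtained by setting $\xi_i=k_{i-1,\xi}$ in layers $0,\dots,i-1$, so it is $F_{i-1}$. Hence every $h_i$ is regular, and
\[
L_{F_r}h_r+\lambda h_r=\dots=L_{F_0}h_0+\lambda h_0 .
\]
The field $F_r$ is the closed loop of \eqref{eq:multi} under $(k_{0,u},\dots,k_{r,u})$. So \eqref{eq:topmulti} and $h\le h_0$ give \eqref{eq:finish}, strictly if \eqref{eq:topmulti} is strict.
\end{proof}

\begin{remark}
The proof needs no expanded formulas, but they can be read off from it. The term $\mu(L_{g_0}H_0)^\top$ of Lemma~\ref{lem} equals $\mu_1(L_{g_{0,\xi}}h_0)^\top$ at step $1$ and
\[
-\frac{\mu_i}{\mu_{i-1}}\,g_{i-1,\xi}^\top(\xi_{i-1}-k_{i-2,\xi})
\]
at step $i\ge2$. The arXiv text of \cite{taylor} prints the coefficients $\mu_0$ and $-\mu_i$ in these places. This does not affect the statements of its theorems.
\end{remark}

\section{Joint Lyapunov and Barrier Backstepping}\label{sec:joint}

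We return to \eqref{eq:sys} and ask for stability as well as safety. Assume $f_0(0)=0$, $f_1(0,0)=0$ and $k_0(0)=0$. Suppose that, for some $\gamma_1,\gamma_2,\gamma_3\in\mathcal K_\infty$, a function $V_0$ satisfies
\begin{equation}\label{eq:topV}
\gamma_1(\|x\|)\le V_0\le\gamma_2(\|x\|),\qquad L_FV_0\le-\gamma_3(\|x\|),
\end{equation}
and that $h_0$ satisfies \eqref{eq:top} for the same $k_0$. Fix any $\mu_V,\mu_h,\lambda_V>0$, let $\lambda_h$ be a global Lipschitz constant of $\alpha_0$, and put
\begin{align*}
V&=V_0+\frac{\|e\|^2}{2\mu_V}, & w&=\gamma_3(\|x\|)+\lambda_V(V-V_0),\\
h&=h_0-\frac{\|e\|^2}{2\mu_h}, & b&=-\alpha_0(h_0)+\lambda_h(h_0-h).
\end{align*}
Then $V$ and $w$ are positive definite, $V$ is proper, and $b\ge-\alpha_0(h)$ as in \eqref{eq:finish}. The result of \cite[Sec.~V]{taylor} is that one controller achieves both
\begin{equation}\label{eq:both}
\dot V\le-w\qquad\text{and}\qquad\dot h\ge b,
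\end{equation}
so that $V$ is a Lyapunov function and $h$ is a BF. This is part (a) below. Part (b) adds a controller whose closed loop is well posed.

\begin{theorem}\label{thm:joint}
In this setting, let $V_0,h_0,k_0$ be $C^2$, with $h_0$ regular, and let \eqref{eq:top} and \eqref{eq:topV} hold with $\alpha_0$ globally Lipschitz. Then $h$ is regular, and:
\begin{enumerate}
\item[(a)] Some controller, not necessarily continuous, satisfies \eqref{eq:both} at every state.
\item[(b)] For each $\varepsilon\in(0,1)$, some locally bounded controller satisfies $\dot V\le-(1-\varepsilon)w$ and $\dot h\ge b$, and is locally Lipschitz away from the origin, and everywhere if $h_0(0)>0$. Under it, solutions exist and are unique for all $t\ge0$, the origin is globally asymptotically stable, and $\C=\{h\ge0\}$ is safe.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the two margins, both affine in $u$,
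\[
M_V=-\mu_V(\dot V+w),\qquad M_h=\mu_h(\dot h-b).
\]
Lemma~\ref{lem} with $(H_0,\mu,\lambda)=(V_0,-\mu_V,\lambda_V)$ gives a controller $k_V$ with $M_V\ge0$. With $(h_0,\mu_h,\lambda_h)$ it gives a controller $k_h$ with $M_h\ge0$, and shows that $h$ is regular.

The function $\mu_VV+\mu_hh$ depends on $x$ alone. Hence $d=M_h-M_V$ is a continuous function of the state that does not depend on $u$. So $M_h\ge d$ under $k_V$, and $M_V\ge-d$ under $k_h$. Under $k=(1-\theta)k_V+\theta k_h$, with $0\le\theta\le1$, it follows that
\begin{equation}\label{eq:blend}
M_h\ge(1-\theta)d,\qquad M_V\ge-\theta d .
\end{equation}

(a) Take $\theta=1$ where $d<0$ and $\theta=0$ elsewhere.

(b) The closed sets $A=\{d\le0\}$ and $B=\{d\ge\varepsilon\mu_Vw\}$ can meet only at the origin. There $\dot V=\dot h=0$, so $d=\mu_h\alpha_0(h_0(0))$, which is nonnegative by \eqref{eq:top} because $F(0)=0$. Let $\Omega$ be the whole state space if $h_0(0)>0$, and the complement of the origin otherwise. Then $A\cap\Omega$ and $B\cap\Omega$ are disjoint and closed in $\Omega$. By the smooth Urysohn lemma \cite[Prop.~2.25]{lee}, some smooth $\theta:\Omega\to[0,1]$ equals $1$ on the first set and $0$ on the second. Put $\theta(0)=0$ if $0\notin\Omega$. Now $k$ has the stated regularity, and \eqref{eq:blend} gives $M_h\ge0$ and $M_V\ge-\varepsilon\mu_Vw$, which are the stated inequalities.

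Since $\nabla V_0(0)=0$, we have $k(0)=k_V(0)=0$, so the origin is an equilibrium. As $V$ does not increase, solutions are bounded and none leaves the origin. A solution in $\Omega$ is unique and has bounded velocity, so it either exists for all $t\ge0$ or reaches the origin, where it continues as a constant. Stability and safety follow from the two inequalities, as recalled in Section~II.
\end{proof}

\section{Example}\label{sec:example}

The qualifications about continuity in Theorem~\ref{thm:joint} are needed even for the scalar double integrator $\dot x=\xi$, $\dot\xi=u$. Fix $c\ge0$ and take $\mu_V=\mu_h=1$ and
\begin{gather*}
k_0=-x,\qquad V_0=x^2/2,\qquad h_0=x+c,\\
\gamma_3(s)=s^2,\qquad \alpha_0(s)=\max\{s/2,\ s-c\}.
\end{gather*}
All hypotheses hold, and \eqref{eq:top} is an equality for $x\ge c$. With $e=x+\xi$ and $v=\xi+u$,
\[
\dot V=-x^2+e(x+v),\qquad \dot h=-x+e(1-v).
\]

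For $x\ge c$, the inequalities \eqref{eq:both} force $v\le-x$ when $e>0$ and $v\ge1$ when $e<0$. No continuous controller does this. Thus $\varepsilon=0$ is impossible in (b), even when $h_0(0)=c>0$.

The same bounds show that a solution starting at $(x,e)=(c+1,0)$ must keep $e=0$ for some time. On $e=0$ every input satisfies \eqref{eq:both}, so the minimum-norm controller of \cite[Sec.~V]{taylor} returns $u=0$, which gives $\dot e=-x\ne0$. Its closed loop therefore has no solution, in the sense of Section~II, from this point.

Finally, let $c=0$ and $x=0$. For $e>0$, the inequality $\dot V\le0$ forces $v\le0$. For $e<0$ we have $h<0$, so \eqref{eq:bf} forces $v>1$, whatever $\alpha$ is. Thus continuity at the origin cannot be required in (b) when $h_0(0)=0$.

\section{Conclusion}

The backstepping theorems of \cite{taylor} follow, under their original assumptions, from the conservation of $\dot H+\lambda H$. Iterating the identity gives the multi-step theorems. Using it with both signs of $\mu$ gives two controllers, and choosing between them gives the joint Lyapunov and barrier result. The argument relies on unconstrained inputs and full row rank in the lower layers, and says nothing when either fails.

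\end{document}
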